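# A short proof of polynomial ergodicity under nested drift conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort and Moulines (2003) proved that a ψ-irreducible aperiodic kernel satisfying $q$ nested drift conditions towards a petite set converges in $f$-norm at rate $o(n^{1-q})$, from every point where the last drift function is finite. We give a short proof under the same hypotheses, with an explicit constant. It uses no splitting, coupling time or renewal theory, and quotes only the existence of small sets for aperiodic kernels.

Under their further assumption that the drift is strong enough outside a small set, a single backward induction gives their computable bounds in total variation and, with one more drift condition, in $f$-norm. We change one normalizing constant in these bounds: a three-state example shows that the total variation bound is false with the published one.

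*MSC:* 60J05; 60J10

*Keywords:* Markov chains; Drift conditions; Polynomial convergence; Computable bounds

## 1. Introduction

Throughout, $P$ is a Markov kernel on a space $\mathcal X$ whose σ-field is countably generated. For a finite signed measure $\mu$ and a measurable $f\ge1$, write $\|\mu\|_f:=|\mu|(f)=\sup_{|g|\le f}|\mu(g)|$. The total variation norm $\|\mu\|$ is the case $f=1$.

Our terminology is that of Meyn and Tweedie (1993), cited as MT. For a ψ-irreducible kernel, a set of positive ψ-measure is *accessible*, and is reached with positive probability from every point. A set $C$ is *petite* if, for some distribution $a$ on $\mathbb Z_+$ and some non-zero measure $\xi$,

$$\sum_j a(j)P^j(x,\cdot)\ge\xi,\qquad x\in C.\tag{1}$$

Let $q\ge1$ be an integer, $f:\mathcal X\to[1,\infty)$ a measurable function and $C$ a non-empty measurable set. Fort and Moulines (2003), cited as FM, work with the following assumption.

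**D**$[f,q,C]$ There are measurable functions $f=V_0\le V_1\le\dots\le V_q\le\infty$ and finite constants $b_k$ such that $\sup_CV_q<\infty$ and

$$PV_{k+1}+V_k\le V_{k+1}+b_k\mathbb 1_C,\qquad 0\le k<q.\tag{2}$$

Their Theorem 1 says that if, in addition, $P$ is ψ-irreducible and aperiodic and $C$ is petite, then $P$ has a unique invariant probability $\pi$, that $\pi(f)<\infty$, and that

$$\lim_n\,(n+1)^{q-1}\|P^n(x,\cdot)-\pi\|_f=0\qquad\text{whenever }V_q(x)<\infty.\tag{3}$$

Their Theorems 2–6 give computable bounds under stronger hypotheses.

FM deduce (3) from the theorem of Tuominen and Tweedie (1994), which rests on splitting and on renewal estimates going back to Nummelin and Tuominen (1983). Shorter arguments have since been found, by coupling (Douc et al., 2007a,b; Andrieu et al., 2015) and by contraction of weighted norms (Cañizo and Mischler, 2021, building on Hairer and Mattingly, 2011). They reach general subgeometric rates, which we do not consider. However, they assume either control of the joint return time of two copies of the chain, or a condition of the type $f>b_0$ outside a small set. The hypotheses of (3) do not directly supply either. For instance, if $f=1$, then $f>b_0$ holds nowhere, because $b_0\ge1$.

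Our proof needs no such condition. It reduces everything to the estimate $\sum_n\|\mu P^n\|\le K\|\mu\|_{V_1}$ for measures $\mu$ of mass zero. We prove this by averaging one inequality on $\mathcal X^2$ and then applying a maximum principle.

Several of the ideas have precedents.

- Qualitative forms of the estimate are in MT (Chapters 13 and 14). The use of two independent copies to obtain such sums is classical (Pitman, 1974).
- Our averaging step is an analytic version of the formula of Kac (1947) for that pair of copies. Our maximum principle replaces a first-entrance decomposition.
- The iteration of nested drift conditions is due to Tweedie (1983) and FM.
- The construction of $\pi$ from the summable increments of $\lambda P^n$ is as in Cañizo and Mischler (2021, Theorem 4.4).

The rest of this section is the complete proof of (3). Sections 2 and 3 treat the computable bounds, and Appendix A contains the three-state example.

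### 1.1. Petite sets and minorization

Aperiodicity will be used in the following form.

**M**$[C]$ There are an integer $m\ge1$, a constant $0<\varepsilon\le1$ and a probability $\nu$ such that, for all $x\in C$,

$$P^m(x,\cdot)\ge\varepsilon\nu\qquad\text{and}\qquad P^m(x,\cdot)\ge\varepsilon\,\nu P.$$

The only result on Markov chains that we quote is this one (MT, Theorem 5.2.2, Proposition 5.2.4 and Section 5.4). *If $P$ is ψ-irreducible and aperiodic, there are an accessible set $C_0$, a probability $\nu$, an integer $n_0$ and constants $\eta_n>0$ such that*

$$P^n(x,\cdot)\ge\eta_n\nu,\qquad x\in C_0,\ n\ge n_0.\tag{4}$$

The next lemma follows by the argument of MT, Theorem 5.5.7.

**Lemma 1.** *If $P$ is ψ-irreducible and aperiodic and $C$ is a non-empty petite set, then* M$[C]$ *holds.*

**Proof.** Choose $i$ with $\eta:=\xi P^i(C_0)>0$, and $J$ with $\sum_{j>J}a(j)\le\eta/2$. By (1), each $x\in C$ has some $j\le J$ with $P^{i+j}(x,C_0)\ge\eta/2$. Set $m:=i+J+n_0+1$ and $\varepsilon:=\frac\eta2\min\{\eta_n:n_0\le n\le n_0+J+1\}$. By (4), both $P^m(x,\cdot)$ and $P^{m-1}(x,\cdot)$ dominate $\varepsilon\nu$. Apply $P$ to the second of these inequalities. □

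### 1.2. Summability under one drift condition

**Proposition 1.** *Assume* M$[C]$*, and let $V:\mathcal X\to[1,\infty)$ satisfy $PV+1\le V+b\mathbb 1_C$. For every finite signed measure $\mu$ with $\mu(\mathcal X)=0$,*

$$\sum_{n\ge0}\|\mu P^n\|\le K\|\mu\|_V,\qquad K:=10\,m^2(b/\varepsilon)^3.\tag{5}$$

**Proof.** Fix an integer $M$. It suffices to prove the bound for the seminorm $N(\mu):=\sum_{n<M}\|\mu P^n\|$, which satisfies

$$N(\mu)\le\|\mu\|+N(\mu P),\qquad N\Big(\int\mu_z\,\gamma(\mathrm dz)\Big)\le\int N(\mu_z)\,|\gamma|(\mathrm dz).\tag{6}$$

Put

$$d(x,x'):=N(\delta_x-\delta_{x'}),\qquad\varphi(x):=N(\delta_x-\nu),\qquad S:=N(\nu-\nu P).$$

The functions $d$ and $\varphi$ are bounded by $2M$. They are measurable, because total variation distances can be computed on a countable generating algebra.

*Step 1: $S\le2m(b/\varepsilon)^2$.* By (6), a finite positive measure $\gamma$ on $\mathcal X^2$ with marginals $\gamma_1,\gamma_2$ satisfies $N(\gamma_1-\gamma_2)\le\gamma(d)$. Let $\sigma:=\frac12(\nu\otimes\nu P+\nu P\otimes\nu)$. As $d$ is symmetric, $\sigma(d)=(\nu\otimes\nu P)(d)\ge S$.

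By M$[C]$, the measure

$$\gamma:=P^m(x,\cdot)\otimes P^m(x',\cdot)-\varepsilon^2\mathbb 1_C(x)\mathbb 1_C(x')\,\sigma$$

is positive. The two marginals of $\sigma$ are equal, so $\gamma_1-\gamma_2=(\delta_x-\delta_{x'})P^m$. Using the first part of (6) $m$ times, we get

$$d(x,x')\le2m+\gamma(d)\le 2m+(P^m\otimes P^m)d\,(x,x')-\varepsilon^2S\,\mathbb 1_C(x)\mathbb 1_C(x').$$

Fix $x_0$, and put $\lambda_n:=P^n(x_0,\cdot)$ and $e_n:=(\lambda_n\otimes\lambda_n)(d)$. Integration against $\lambda_n\otimes\lambda_n$ gives

$$\varepsilon^2S\,\lambda_n(C)^2\le2m+e_{n+m}-e_n.\tag{7}$$

Summing the drift condition gives $b\sum_{n<L}\lambda_n(C)\ge L-V(x_0)$ for every $L$. Hence $b\ge1$ and, by the Cauchy–Schwarz inequality, $\liminf_LL^{-1}\sum_{n<L}\lambda_n(C)^2\ge b^{-2}$. Average (7) over $n<L$ and let $L\to\infty$. Since $(e_n)$ is bounded, its contribution vanishes, and $\varepsilon^2Sb^{-2}\le2m$.

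*Step 2: $\varphi\le KV$.* Put $\theta_0:=2+S$ and $\theta:=5m(b/\varepsilon)^2$, so that $\theta_0<\theta$. For any probability $\lambda$,

$$N(\lambda-\nu)\le2+N(\lambda P-\nu P)\le\theta_0+N(\lambda P-\nu).$$

Use this once for general $x$. For $x\in C$, use it $m$ times, and note that $P^m(x,\cdot)-\nu$ is the integral of $\delta_y-\nu$ against the positive measure $P^m(x,\mathrm dy)-\varepsilon\nu(\mathrm dy)$, of mass $1-\varepsilon$. With (6), this gives

$$\varphi\le\theta_0+P\varphi\ \text{ on }\mathcal X,\qquad\varphi\le m\theta_0+(P^m-\varepsilon\nu)\varphi\ \text{ on }C.\tag{8}$$

Let $A:=\sup(\varphi-\theta V)$, which is finite, and insert $\varphi\le A+\theta V$ in the right-hand sides of (8). We have $PV\le V-1$ off $C$, and $P^mV\le V+m(b-1)$ everywhere. Therefore

$$\varphi-\theta V\le A-(\theta-\theta_0)\ \text{ off }C,\qquad\varphi-\theta V\le(1-\varepsilon)A+\theta mb\ \text{ on }C.$$

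The first bound is strictly below $A$, so the second is at least $A$. Thus $A\le\theta mb/\varepsilon$, and $\varphi\le\theta(V+mb/\varepsilon)\le KV$.

Finally, if $\mu(\mathcal X)=0$, then $\mu=\int(\delta_x-\nu)\,\mu(\mathrm dx)$. So $N(\mu)\le|\mu|(\varphi)\le K\|\mu\|_V$. □

### 1.3. Nested drift conditions

**Theorem 1.** *Let $P$ be ψ-irreducible and aperiodic, let $C$ be a non-empty petite set, and assume* D$[f,q,C]$*. Then $P$ has a unique invariant probability $\pi$, and $\pi(f)<\infty$. The set $E:=\{V_q<\infty\}$ is full and absorbing, and* (3) *holds.*

*Moreover, let $(m,\varepsilon)$ be constants for which* M$[C]$ *holds, and put $K:=10m^2(b_0/\varepsilon)^3$ and $\Gamma:=\prod_{k<q}(1+b_kK)$. Then*

$$\binom{n+q-1}{q-1}\|P^n(x,\cdot)-\pi\|_f\le\Gamma\,\big(2V_q(x)+b_{q-1}\big),\qquad x\in E,\ n\ge0.\tag{9}$$

**Proof.** By (2), $E$ is absorbing. It contains $C$, so it is non-empty. Its complement cannot be reached from its points, so $\psi(E^c)=0$. Condition M$[C]$ holds by Lemma 1, and it forces $\nu(E)=1$. We may therefore apply Proposition 1 on $E$, with $V=V_1$ and $b=b_0$.

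Let $\mu$ be carried by $E$, with $\mu(E)=0$ and $\|\mu\|_{V_q}<\infty$. Since $|\mu P|\le|\mu|P$, (2) yields

$$\|\mu P\|_{V_{k+1}}+\|\mu\|_{V_k}\le\|\mu\|_{V_{k+1}}+b_k\|\mu\|.$$

Apply this to each $\mu P^n$, sum over $n$, and use (5):

$$\sum_n\|\mu P^n\|_{V_k}\le\|\mu\|_{V_{k+1}}+b_k\sum_n\|\mu P^n\|\le(1+b_kK)\|\mu\|_{V_{k+1}}.\tag{10}$$

Using (10) successively for $k=0,\dots,q-1$, we obtain

$$\sum_j\binom{j+q-1}{q-1}\|\mu P^j\|_f=\sum_{n_1,\dots,n_q}\|\mu P^{n_1+\dots+n_q}\|_f\le\Gamma\|\mu\|_{V_q}.\tag{11}$$

Take $x\in E$ and $\mu=\delta_x-\delta_xP$, for which $\|\mu\|_{V_q}\le2V_q(x)+b_{q-1}$. By (11), $P^n(x,\cdot)$ is a Cauchy sequence in $f$-norm. Its limit $\pi$ is a probability with $\pi(f)<\infty$, and is invariant because $P$ contracts the total variation norm. The limit does not depend on $x$, by (11) for $\delta_x-\delta_y$. The binomial coefficients are non-decreasing in $j$, so

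$$\binom{n+q-1}{q-1}\|P^n(x,\cdot)-\pi\|_f\le\sum_{j\ge n}\binom{j+q-1}{q-1}\|\mu P^j\|_f.$$

The right-hand side is a tail of the convergent series (11). This proves both (9) and (3).

For uniqueness, let $\pi'$ be an invariant probability and put $Q:=\sum_{n\ge0}2^{-n-1}P^n$. The function $Q(\cdot,E)$ equals $1$ on $E$ and is positive elsewhere, so $\pi'Q(E)=\pi'(E)$ forces $\pi'(E)=1$. Then $\pi'=\pi'P^n\to\pi$ by dominated convergence. □

**Remark 1.** The constants in M$[C]$ are often explicit. If $P(x,\cdot)\ge\varepsilon_1\nu$ on $C$ and $\nu(C)>0$, then $P^2(x,\cdot)\ge\varepsilon_1\nu P\ge\varepsilon_1^2\nu(C)\,\nu$ on $C$. One may then take $m=2$ and $\varepsilon=\varepsilon_1^2\nu(C)$.

## 2. Computable bounds in total variation

FM obtain their bounds by constructing a coupled process and estimating moments of its successive return times. When the minorization needs $m>1$ steps, they also insert conditioned bridges. Here all cases follow from one backward induction.

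The set $\Delta$, the functions $W_l$ and the quantities (14)–(16) below come from FM, who take the form of (16) from Roberts and Tweedie (1999). Time-dependent drift functions are a known device (Tuominen and Tweedie, 1994; Douc et al., 2004). Our induction is an analytic counterpart of the supermartingale argument of Douc et al. (2007b).

Let $\emptyset\ne C\subseteq D$ be measurable sets. The symbols $m,\varepsilon,\nu$ now refer to H1 below.

**H1**$[C,D]$ There are $m\ge1$, $0<\varepsilon<1$ and a probability $\nu$ with $P^m(x,\cdot)\ge\varepsilon\nu$ for all $x\in D$.

**H2**$[q,C,D]$ Condition D$[V_0,q,C]$ holds with $V_q$ finite everywhere and bounded on $D$. There are constants $0<a_k<1$ with $b_k\le(1-a_k)V_k$ on $D^c$, for $0\le k<q$.

Put $\Delta:=(C\times D)\cup(D\times C)$, and $R(x,\cdot):=(P^m(x,\cdot)-\varepsilon\nu)/(1-\varepsilon)$ for $x\in D$. Write $\bar P:=P\otimes P$, $\bar R:=R\otimes R$ and $g^\oplus(x,x'):=g(x)+g(x')$. Define

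$$\kappa:=\min\Big\{\inf_{\Delta^c}V_0^\oplus,\ a_0^{-1}\inf_\Delta V_1^\oplus\Big\},\tag{12}$$

$$W_0:=1,\qquad W_l:=\mathbb 1_\Delta+\mathbb 1_{\Delta^c}\frac{V_l^\oplus}{\kappa\,a_0\cdots a_{l-1}},\quad1\le l\le q.\tag{13}$$

For integers $t\ge0$, let $r_l(t)$ be the coefficient of $\zeta^l$ in $(1-\zeta)^{-t}$. For $t\ge1$ it equals $\binom{t+l-1}{l}$, which is FM's $\mathbb 1^{*l}(t)$. Fix $0<\beta\le1$ and set, for $0\le l\le q$,

$$\hat A(l):=(1-\varepsilon)\sup_\Delta\sum_{i=0}^lr_{l-i}(m-1)\,\bar R\big(W_i^\beta\big).\tag{14}$$

Then $\hat A(0)=1-\varepsilon$. Each $\hat A(l)$ is finite, because $(1-\varepsilon)RV_q\le V_q+mb_{q-1}$ is bounded on $D$. Let

$$c_0:=1,\qquad c_j:=\varepsilon^{-1}\sum_{l=1}^j\hat A(l)\,c_{j-l},\qquad\Lambda_k:=\sum_{l=0}^kc_{k-l}W_l^\beta.\tag{15}$$

In FM's notation $c_{k-l}=\varepsilon\hat B_{k,l}$, where $\hat B=(I-\hat A)^{-1}$ and $\hat A$ is the lower triangular Toeplitz matrix with entries $\hat A(k-l)$. Finally, for $n\ge m$, with $s:=n+1-m$ and $\rho:=r_k^\beta$, let

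$$U_k(n):=\Big(\rho(s)+\sum_{j>s}(1-\varepsilon)^{j-s}\big(\rho(j+1)-\rho(j)\big)\Big)^{-1}=O(n^{-k\beta}).\tag{16}$$

**Lemma 2.** *Under* H2$[q,C,D]$*, all $W_l\ge1$, and $\bar PW_{l+1}+W_l\le W_{l+1}$ on $\Delta^c$ for $0\le l<q$.*

**Proof.** If a point of $\Delta^c$ has one coordinate in $C$, its other coordinate is outside $D$. So $b_l\mathbb 1_C^\oplus\le(1-a_l)V_l^\oplus$ on $\Delta^c$. By (2), the functions $Z_l:=V_l^\oplus/(\kappa a_0\cdots a_{l-1})$ then satisfy $\bar PZ_{l+1}+Z_l\le Z_{l+1}$ on $\Delta^c$.

These functions increase with $l$. By (12), $Z_0\ge1=W_0$ on $\Delta^c$ and $Z_1\ge1$ on $\Delta$. Hence, for $l\ge1$, we have $1\le W_l\le Z_l$ everywhere and $W_l=Z_l$ on $\Delta^c$. The claim follows. □

Call a sequence $(G_t)_{t\ge0}$ of non-negative measurable functions on $\mathcal X^2$ a *supersolution* if, for all $t$,

$$\bar PG_{t+1}\le G_t\ \text{ on }\Delta^c,\qquad(1-\varepsilon)\bar RG_{t+m}\le G_t\ \text{ on }\Delta.\tag{17}$$

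**Lemma 3.** *Assume* H1$[C,D]$*. Let $n\ge m$, let $g$ be bounded and measurable, and put $u_t(x,x'):=P^{n-t}g(x)-P^{n-t}g(x')$. Suppose that a supersolution satisfies $u_n\le G_n$ everywhere, and $u_t\le G_t$ on $\Delta$ for $n-m<t<n$. Then $u_0\le G_0$.*

**Proof.** For $t<n$ we have $u_t=\bar Pu_{t+1}$. For $t\le n-m$ we also have $u_t=(1-\varepsilon)\bar Ru_{t+m}$ on $\Delta$, because the two terms containing $\nu$ cancel. Backward induction on $t$ gives $u_t\le G_t$. □

**Theorem 2.** *Assume* H1$[C,D]$ *and* H2$[q,C,D]$*, and let $0<\beta\le1$. With the definitions* (12)–(16)*, for all $0\le k\le q$, $n\ge m$ and $x,x'\in\mathcal X$,*

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|\le2\,U_k(n)\,\Lambda_k(x,x').\tag{18}$$

*If $P$ is also ψ-irreducible and aperiodic, it has a unique invariant probability $\pi$, and*

$$\|P^n(x,\cdot)-\pi\|\le2\min_{0\le k\le q}U_k(n)\int\Lambda_k(x,x')\,\pi(\mathrm dx').\tag{19}$$

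*The integral is finite for $k<q$, and also for $k=q$ if $\pi(V_q^\beta)<\infty$.*

**Proof.** Define

$$\Phi_l(t):=\sum_{i=0}^lr_{l-i}(t)W_i,\qquad\Psi_t:=\sum_{l=0}^kc_{k-l}\Phi_l(t)^\beta,\qquad h(t):=\sum_{l=0}^kc_{k-l}\,r_l(t+1)^\beta.$$

Then $\Psi_0=\Lambda_k$ and $h$ is non-decreasing. Since $\sum_{i\le l}r_{l-i}(t)=r_l(t+1)$, we have $\Psi_t\ge h(t)$, with equality on $\Delta$. Multiplying power series gives

$$\Phi_l(t+t')=\sum_{j=0}^lr_j(t)\,\Phi_{l-j}(t').\tag{20}$$

We check that $(\Psi_t)$ is a supersolution.

*On $\Delta^c$.* Lemma 2 telescopes to $\bar P\Phi_l(1)=\bar P(W_0+\dots+W_l)\le W_l=\Phi_l(0)$. By (20), $\bar P\Phi_l(t+1)\le\Phi_l(t)$. Jensen's inequality then gives $\bar P\Psi_{t+1}\le\Psi_t$.

*On $\Delta$.* The map $v\mapsto v^\beta$ is subadditive, and $v^\beta\le v$ for integers $v\ge0$. So (14) gives $(1-\varepsilon)\bar R\big(\Phi_i(m-1)^\beta\big)\le\hat A(i)$. Writing $t+m=(t+1)+(m-1)$ in (20), we get

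$$(1-\varepsilon)\bar R\big(\Phi_l(t+m)^\beta\big)\le\sum_{j=0}^lr_j(t+1)^\beta\hat A(l-j).$$

Multiply by $c_{k-l}$ and sum over $l$. By (15), $\sum_{i=0}^p\hat A(i)c_{p-i}=c_p-\varepsilon\mathbb 1_{\{p=0\}}$, and therefore

$$(1-\varepsilon)\bar R\Psi_{t+m}\le h(t)-\varepsilon\rho(t+1)\le\Psi_t.\tag{21}$$

Now let $|g|\le1$ and $G_t:=2\Psi_t/h(s)$. For $s\le t\le n$ we have $G_t\ge2\ge u_t$, so Lemma 3 bounds the left-hand side of (18) by $2\Lambda_k/h(s)$. Inequality (21) also shows that $h(t)\ge\varepsilon\rho(t+1)+(1-\varepsilon)h(t+1)$. Iterating this and summing by parts,

$$h(s)\ge\varepsilon\sum_{i\ge0}(1-\varepsilon)^i\rho(s+1+i)=\rho(s+1)+\sum_{j>s}(1-\varepsilon)^{j-s}\big(\rho(j+1)-\rho(j)\big)\ge\frac1{U_k(n)}.$$

This proves (18).

The set $C$ is petite by H1. Theorem 1, applied to D$[V_{q-1},1,C]$, gives the existence and uniqueness of $\pi$ and shows that $\pi(V_{q-1})<\infty$. Integrating (18) against $\pi(\mathrm dx')$ gives (19), and the finiteness claims follow from (13). □

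**Remark 2.** Inequality (19) is the bound of FM's Theorems 2 and 3 when $m=1$, and of their Theorems 4 and 5 when $m>1$, with one difference. They use $\inf_{\Delta^c}V_0^\oplus$ in place of $\kappa$. The resulting bounds are identical when $a_0\inf_{\Delta^c}V_0^\oplus\le\inf_\Delta V_1^\oplus$, in particular when $V_0$ is constant.

In general some change is necessary, as Appendix A shows. The gap in FM is the passage from their Eq. (51) to the next display. The last term of the sum in (51) is evaluated on $\Delta$, where $V_0^\oplus$ may be smaller than its infimum over $\Delta^c$. The direct repair is to use $\inf_{\mathcal X^2}V_0^\oplus$. Our $\kappa$ is at least as large, so (19) is at least as sharp as the bound repaired in that way.

## 3. Computable bounds in $f$-norm

For an unbounded control function $F:\mathcal X\to[1,\infty)$, FM add the following assumption.

**H3**$[F,C,D]$ The function $F$ is bounded on $D$. There are a measurable function $1\le w\le F$ and a constant $b<\infty$ such that $PF\le F-w+b\mathbb 1_C$, and $w\ge b$ on $D^c$.

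Define

$$L_F:=\varepsilon^{-1}\Big((1-\varepsilon)\sup_\Delta(RF)^\oplus+\max_{1\le j<m}\sup_\Delta(P^jF)^\oplus\Big),$$

where the maximum is $0$ if $m=1$. The next result is FM's Theorem 6, again with $\kappa$ given by (12).

**Theorem 3.** *Let $P$ be ψ-irreducible and aperiodic, and assume* H1$[C,D]$*,* H2$[q,C,D]$ *and* H3$[F,C,D]$*. For all $0<\beta\le1$, $0\le\alpha\le1$, $0\le k\le q$, $n\ge m$ and $x\in\mathcal X$,*

$$\|P^n(x,\cdot)-\pi\|_{F^{1-\alpha}}\le\big(2U_k(n)\big)^\alpha\int\big(F(x)+F(x')+L_F\big)^{1-\alpha}\Lambda_k(x,x')^\alpha\,\pi(\mathrm dx').$$

**Proof.** The constant sequence $G_t:=F^\oplus+L_F$ is a supersolution. On $\Delta^c$ we have $b\mathbb 1_C^\oplus\le w^\oplus$, as in Lemma 2, so $\bar PF^\oplus\le F^\oplus$. On $\Delta$ we have $(1-\varepsilon)\big((RF)^\oplus+L_F\big)\le L_F$.

Let $g$ be bounded with $|g|\le F$. Then $u_n\le F^\oplus$, and $u_t\le(P^{n-t}F)^\oplus\le L_F$ on $\Delta$ for $n-m<t<n$. By Lemma 3, the measure $\mu:=P^n(x,\cdot)-P^n(x',\cdot)$ satisfies $\|\mu\|_F\le F(x)+F(x')+L_F$.

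Hölder's inequality for $|\mu|$ gives $\|\mu\|_{F^{1-\alpha}}\le\|\mu\|_F^{1-\alpha}\|\mu\|^\alpha$. Insert (18) and integrate against $\pi(\mathrm dx')$. □

## Appendix A. The normalizing constant

We show that (19), with $m=\beta=1$ and $k<q$, can fail if $\kappa$ is replaced by $\inf_{\Delta^c}V_0^\oplus$. This is the bound printed in FM's Theorem 2.

On $\mathcal X=\{0,1,2\}$, let

$$P(0,0)=P(2,1)=1,\qquad P(1,\cdot)=\varepsilon\delta_0+(1-\varepsilon)\big(\tfrac9{10}\delta_1+\tfrac1{10}\delta_2\big).$$

This kernel is $\delta_0$-irreducible and aperiodic, with $\pi=\delta_0$. The set $C=D=\{0,1\}$ is accessible, and H1 holds with $m=1$ and $\nu=\delta_0$. For every $q$, H2 holds with

$$V_l=1\text{ on }C,\qquad V_l(2)=100+l,\qquad b_l=11+l/10,\qquad a_l=1-b_l/(100+l).$$

Here $a_0=0.89$ and $\inf_{\Delta^c}V_0^\oplus=101$. With this normalization, the supremum defining $\hat A(1)$ is attained at $(1,1)$. It gives $\hat A(1)=(1-\varepsilon)\omega$, where

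$$\omega=0.81+0.18\cdot\frac{102}{89.89}+0.01\cdot\frac{202}{89.89}<1.04.$$

Fix $k\ge1$, take $q=k+1$, $x=1$ and $n=\lfloor1.1\,k/\varepsilon\rfloor$, and let $\varepsilon\to0$. The $\hat A(l)$ stay bounded, so (15) gives $\Lambda_k(1,0)=\sum_{j\le k}c_j\sim(\omega/\varepsilon)^k$. Also $U_k(n)\le k!/n^k$. The upper limit of the right-hand side of (19) is therefore at most $2\,k!\,k^{-k}(\omega/1.1)^k$.

The left-hand side is twice the probability that the chain has not been absorbed by time $n$. Before absorption, the chain makes a geometric number of independent excursions from state $1$. Each has length $1$ or $2$, with mean $1.1$. By the law of large numbers, $\varepsilon$ times the absorption time converges in law to an exponential variable of mean $1.1$. So the left-hand side tends to $2e^{-k}$.

The printed bound would thus imply $(1.1/1.04)^k\le k!\,e^kk^{-k}$ for every $k$. This is false for large $k$, by Stirling's formula.

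## References

Andrieu, C., Fort, G., Vihola, M., 2015. Quantitative convergence rates for subgeometric Markov chains. J. Appl. Probab. 52, 391–404.

Cañizo, J.A., Mischler, S., 2021. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

Douc, R., Fort, G., Moulines, E., Soulier, P., 2004. Practical drift conditions for subgeometric rates of convergence. Ann. Appl. Probab. 14, 1353–1377.

Douc, R., Moulines, E., Soulier, P., 2007a. Subgeometric ergodicity of Markov chains. arXiv:0706.1837.

Douc, R., Moulines, E., Soulier, P., 2007b. Computable convergence rates for sub-geometric ergodic Markov chains. Bernoulli 13, 831–848.

Fort, G., Moulines, E., 2003. Polynomial ergodicity of Markov transition kernels. Stochastic Process. Appl. 103, 57–99.

Hairer, M., Mattingly, J.C., 2011. Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkhäuser, Basel, pp. 109–117.

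Kac, M., 1947. On the notion of recurrence in discrete stochastic processes. Bull. Amer. Math. Soc. 53, 1002–1010.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Nummelin, E., Tuominen, P., 1983. The rate of convergence in Orey's theorem for Harris recurrent Markov chains with applications to renewal theory. Stochastic Process. Appl. 15, 295–311.

Pitman, J.W., 1974. Uniform rates of convergence for Markov chain transition probabilities. Z. Wahrsch. Verw. Gebiete 29, 193–227.

Roberts, G.O., Tweedie, R.L., 1999. Bounds on regeneration times and convergence rates for Markov chains. Stochastic Process. Appl. 80, 211–229.

Tuominen, P., Tweedie, R.L., 1994. Subgeometric rates of convergence of $f$-ergodic Markov chains. Adv. Appl. Probab. 26, 775–798.

Tweedie, R.L., 1983. Criteria for rates of convergence of Markov chains, with application to queueing and storage theory. In: Kingman, J.F.C., Reuter, G.E.H. (Eds.), Probability, Statistics and Analysis. Cambridge University Press, Cambridge, pp. 260–276.
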